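\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\def\OPT{\operatorname{OPT}}
\def\cost{\operatorname{cost}}
\def\Qc{Q_{\mathrm{clean}}}
\def\B{{\mathcal B}}
\def\DD{{\mathcal D}}
\def\RR{{\mathcal R}}
\def\FF{{\mathcal F}}
\def\GG{{\mathcal G}}

\begin{document}
\title{The Price of Noisy Side Information in Active Clustering\\ with a Restricted Pool of Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In clustering with side information, a learner pays for labels saying whether two data points belong together, and looks for a partition into $k$ clusters that contradicts few labels. Ailon and Begleiter showed that when all pairs of $n$ points carry labels, nearly linearly many queries give a $(1+\eps)$-approximation, even under adversarial noise. In that setting noise is almost free.

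We ask how far this survives when only a known pool of $m$ pairs carries labels. Fix $k\geq4$ and $\eps$, and let $q$ be the query complexity of the pool when there is no noise. We prove that $\tilde O(\sqrt{mq})$ queries always suffice under noise. We also construct pools, for the whole range $n\leq q\leq m\leq n^2$, on which every constant factor approximation needs $\Omega(\sqrt{mq})$ queries. Thus noise can raise a linear query cost to $n^{3/2}$ and, up to logarithmic factors, no further. We determine $q$ itself for every pool, within a factor $n^{o(1)}$, in terms of bipartite induced minors.

The upper bound cannot come from the smooth relative regret approximations of Ailon and Begleiter. On a complete graph with the edges of one clique removed, such an approximation requires $\Omega(n^2)$ queries, while our algorithm makes $\tilde O(n)$.
\end{abstract}

\section{Introduction}

A common way to guide a clustering algorithm is to show pairs of data points to a person and ask whether they belong together. The answers are expensive and some of them are wrong. One would like to ask few questions and still do nearly as well as if all the answers were known.

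Most of the theory assumes that any two points may be compared. Often this is not so. A preprocessing step may propose only some pairs, comparisons may make sense only between nearby points, or the pairs may be the links of a social network. The labeled pairs then form a graph, which we call the \emph{pool}. The learner sees the pool but not its labels, and is charged for every pair of the pool on which its clustering and the label disagree.

Some pools are hard even with correct labels. In a complete bipartite pool with three or more clusters, a single positive pair can hide among quadratically many negative ones. The natural extension of the known results would therefore be that, on each pool, noisy labels cost little more than correct ones. We show that this is false, and we find the true relation between the two costs.

\subsection{Previous Related Work}

The objective is that of correlation clustering \citep{BBC04}, with at most $k$ clusters. For the complete pool, \citet{AB12} obtain a $(1+\eps)$-approximation from $n\cdot\mathrm{poly}(k,1/\eps,\log n)$ queries; see also \citet{ABE14}. Their tool, the $\eps$-smooth relative regret approximation ($\eps$-SRRA), is built from a sample whose distribution depends on the current clustering. Later work on the complete pool gives guarantees with an additive error \citep{BCPV19,GKBT20}, and a lower bound of $\Omega(n/\eps^2)$ queries for additive error $\eps n^2$ \citep{GHP26}.

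Arbitrary pools were studied by \citet{CGVZ12} under the name of link classification. Their active algorithms are measured against the best partition into two clusters. In that case a spanning tree determines all labels when there is no noise.

General results on active learning also apply, but they carry a factor of order $n$. Bounds in terms of the disagreement coefficient \citep{H07,ABE14} multiply it by the VC dimension, which here is at least $n-1$. The characterization of exact learning by \citet{Heg95} and the competitive algorithm of \citet{PZ23} lose a factor logarithmic in the number of hypotheses. Such a loss does not distinguish linear from quadratic query cost.

We borrow several tools. The outer loop of our algorithm follows \citet{ABE14}. Our blocks are the strong components of \citet{BK15}, and our use of tree packings to encode small cuts follows \citet{K00}. Lemma~\ref{lem:lb}(b) is the block sensitivity argument of \citet{N91}.

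\subsection{Our Contribution}

Consider a pool with $n$ points and $m$ pairs, and fix $k\geq4$ and $\eps$. Let $\beta$ be the largest number of edges in a bipartite induced minor of the pool. We show that the query complexity $q$ without noise equals $n+\beta$, within a factor $n^{o(1)}$ (Theorem~\ref{thm:clean}).

Our main result is that the worst possible query complexity under noise is $\sqrt{mq}$, up to logarithmic factors. This is the geometric mean of the noiseless cost and the cost of asking everything. Theorem~\ref{thm:lower} gives examples for all values of the parameters. In one of them, fewer than $\sqrt n$ wrong labels raise the cost from $\Theta(n)$ to $\Omega(n^{3/2})$. Theorem~\ref{thm:upper} gives the matching upper bound, in the sharper form $\tilde O(n+\sqrt{m\beta})$. The complete pool has $\beta=1$, so the nearly linear bound of Ailon and Begleiter is a special case, apart from the power of $\log n$.

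The same algorithm makes $\tilde O(n)$ queries on chordal pools and on pools of nearby points in fixed dimension. On any pool it makes $\tilde O(n+\theta)$ queries, where $\theta$ is the disagreement coefficient, in place of the generic $\tilde O(n\theta)$. Its new ingredient is a preliminary round of queries in each iteration, which finds out where the main sample should be placed. Theorem~\ref{thm:srra} shows that some such step is necessary. As in \citet{AB12}, we count queries only and do not bound running time.

Section~\ref{sec:notation} sets up the problem, and Section~\ref{sec:srra} shows where the SRRA method stops. Section~\ref{sec:lower} treats noiseless labels and gives the examples. Section~\ref{sec:upper} proves the upper bound.

\section{Notation and Definitions}\label{sec:notation}

A \emph{pool} is a connected simple graph $H=(V,E)$ with $n$ vertices and $m$ edges. We assume $2\leq k\leq n$. A \emph{labeling} is a set $G\subseteq E$ of positive edges, fixed in advance. A query reveals whether a chosen edge lies in $G$.

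A \emph{clustering} is a map $x:V\to[k]$, whose values we call colors. Let $M(x)$ be the set of edges whose ends have the same color, and put
$$\cost(x)=|M(x)\sd G|,\qquad \OPT=\min_x\cost(x),\qquad d(x,y)=|M(x)\sd M(y)|\ .$$
Note that $d(x,y)\leq\cost(x)+\cost(y)$. A labeling is \emph{clean} if $\OPT=0$.

Algorithms know $H$ and $k$, and may be randomized and adaptive. For $\alpha\geq1$, let $Q_\alpha(H)$ be the least query budget with which an algorithm can, for every labeling, output a clustering of cost at most $\alpha\OPT$ with probability at least $2/3$. Let $\Qc(H)$ be the same quantity when success is required only on clean labelings. Then $\Qc(H)\leq Q_\alpha(H)\leq m$.

A \emph{bipartite induced minor} of $H$ is given by disjoint vertex sets $A_1,\dots,A_r,B_1,\dots,B_s$, each inducing a connected subgraph, with no edge between two different $A_i$ and none between two different $B_j$. Its edges are the pairs $(i,j)$ for which some edge of $H$ joins $A_i$ to $B_j$. We write $\beta(H)$ for the largest number of edges in such a minor.

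The (uniform) \emph{disagreement coefficient} is
$$\theta(H)=\max_x\ \max_{r\geq1}\ \frac1r\,\Big|\bigcup_{y:\,d(x,y)\leq r}\big(M(x)\sd M(y)\big)\Big|\ .$$
We write $\log$ for the binary logarithm, and $\tilde O$ hides powers of $\log n$. Our lower bounds use two standard observations.

\begin{lem}\label{lem:lb}
Suppose an algorithm with budget $Q$ gives an acceptable output with probability at least $2/3$ on each labeling in a family $\GG$. Suppose also that no output is acceptable for more than $f$ members of $\GG$.
\begin{enumerate}
\item[(a)] Then $2^Qf\geq\frac23|\GG|$.
\item[(b)] If $f=1$ and $\GG=\{G_0\cup S_1,\dots,G_0\cup S_N\}$ for disjoint nonempty sets $S_i\subseteq E\setminus G_0$, then $Q\geq\frac23N-1$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix the random bits so that the algorithm succeeds on at least two thirds of $\GG$. It now has at most $2^Q$ possible outputs, which gives (a). For (b), its run on $G_0$ touches at most $Q$ of the sets $S_i$. On all the other labelings $G_0\cup S_i$ it gives one and the same output, so it succeeds on at most one of them.
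\end{proof}

\section{The Limits of the $\eps$-SRRA Method}\label{sec:srra}

Fix a clustering $x$, called the \emph{pivot}. A function $\hat\Delta$ is an $\eps$-SRRA with respect to $x$ if
$$\big|\hat\Delta(y)-(\cost(y)-\cost(x))\big|\leq\eps\,d(x,y)\qquad\text{for all clusterings }y\ .$$
The method of \citet{ABE14} takes $\eps<1/5$ and repeatedly replaces the pivot by a minimizer of $\hat\Delta$. Each step turns a pivot of cost at most $K$ into one of cost $\OPT+O(\eps K)$. On the complete pool, \citet{AB12} build $\hat\Delta$ from nearly linearly many queries, all chosen from the pivot alone.

Both features fail on a very simple pool. Let $H_s$ consist of a clique $A$ of size $s\geq5$, an independent set $B$ of size $b=8s$, and all edges between $A$ and $B$. Thus $n=9s$. Let $x$ give color $1$ to $A$ and color $2$ to $B$.

\begin{thm}\label{thm:srra}
Let $k\geq3$. On $H_s$, each of the following tasks requires $\Omega(n^2)$ queries for success probability $2/3$.
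\begin{enumerate}
\item[(a)] Using adaptive queries, output a $\frac15$-SRRA with respect to $x$.
\item[(b)] Using queries chosen in advance, and given that $\cost(x)\leq K:=b$, output a clustering of cost at most $\OPT+K/8$.
\end{enumerate}
\end{thm}
\begin{proof}
In all labelings below, the edges inside $A$ are positive. For $u\in A$, let $G_u\subseteq B$ be its set of positive neighbors in $B$. For $S\subseteq B$, let $y_{u,S}$ be obtained from $x$ by giving color $3$ to $\{u\}\cup S$. Then
$$d(x,y_{u,S})=s-1+|S|,\qquad \cost(y_{u,S})-\cost(x)=s-1+|S|-2|S\cap G_u|\ .$$
We use the fact that an $N$-element set has at most $2^{0.82N}$ subsets of size at most $N/4$.

(a) Let $\GG$ consist of all $2^{sb}$ choices of labels between $A$ and $B$. Suppose one function is a $\frac15$-SRRA for both $G$ and $G'$. Taking $S=G_u\setminus G'_u$ gives $2|S|\leq\frac25(s+|S|)$, so $|S|\leq s/4$. The same holds with $G$ and $G'$ exchanged. Hence $|G\sd G'|\leq s^2/2\leq sb/4$, and Lemma~\ref{lem:lb}(a) gives $Q\geq0.18\,sb-1$.

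(b) Choose $u\in A$ and $S\subseteq B$ uniformly at random. Set $G_u=S$, and $G_w=\emptyset$ for $w\neq u$. Then $\cost(x)\leq K$ and $\OPT\leq\cost(y_{u,S})<s$. An acceptable output $y$ therefore has cost at most $b/4$, so $\{v\in B:y(v)=y(u)\}$ differs from $S$ in at most $b/4$ places.

Fix the random bits of an algorithm with $Q\leq sb/20$. For at least half of the vertices $u$, it queries at most $b/10$ edges from $u$ to $B$. Given such a $u$, it has at most $2^{b/10}$ outputs, each acceptable for at most $2^{0.82b}$ sets $S$. Its success probability is thus at most $\frac12+2^{-0.08b}<\frac23$.
\end{proof}

We will see that nevertheless $Q_{1+\eps}(H_s)=\tilde O(kn/\eps^3)$. Two questions arise. Can noise make a pool harder for \emph{every} algorithm? And what should replace the SRRA? The next two sections answer them in turn.

\section{Clean Labels and a Lower Bound for Noisy Labels}\label{sec:lower}

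We first determine the quantity against which the effect of noise is measured.

\begin{thm}\label{thm:clean}
Let $k\geq4$ and $\rho=\sqrt{\log n\log k}$. Every pool satisfies
$$\tfrac15\,(n+\beta(H))\ \leq\ \Qc(H)\ \leq\ 2^{6\rho}\,(n+\beta(H))\ .$$
\end{thm}
\begin{proof}
\emph{Lower bound.} A clustering has cost zero for only one labeling. Since $H$ is connected, clusterings with two colors give $2^{n-1}$ distinct clean labelings. As $\Qc$ is an integer, Lemma~\ref{lem:lb}(a) gives $\Qc\geq n-1\geq n/2$.

Now take a bipartite induced minor with $\beta$ edges. Give color $1$ to the sets $A_i$, color $2$ to the sets $B_j$, and color $3$ to the remaining vertices. Let $G_0$ be the resulting clean labeling. For an edge $(i,j)$ of the minor, giving color $4$ to $A_i\cup B_j$ adds to $G_0$ the edges between $A_i$ and $B_j$ and changes nothing else. These $\beta$ edge sets are disjoint. By Lemma~\ref{lem:lb}(b), $\beta\leq\frac32(\Qc+1)\leq3\Qc$.

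\emph{Upper bound.} Let $\delta=2^{-\rho}$. The algorithm maintains the simple graph $\Gamma$ obtained from $H$ by contracting all edges found to be positive. The hidden clustering is constant on each contracted set. So it suffices to learn one label for each edge of $\Gamma$. As long as $\Gamma$ has an edge, the minimax theorem gives one of the following:
\begin{enumerate}
\item a distribution on the edges of $\Gamma$ such that, for every map $V(\Gamma)\to[k]$, a random edge is monochromatic with probability at least $\delta$;
\item a distribution on maps $V(\Gamma)\to[k]$ under which every edge is monochromatic with probability less than $\delta$.
\end{enumerate}
In the first case we query a random edge, contract it if it is positive, and repeat. There are fewer than $n$ contractions, so we make at most $n/\delta$ such queries in expectation. We give up if more than $3n/\delta$ are needed, which has probability at most $1/3$.

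In the second case we query every edge of $\Gamma$ and stop. To count these edges, draw $t=\lceil2\log n/\rho\rceil$ independent maps. An edge is monochromatic in all of them with probability less than $\delta^t\leq n^{-2}$. Hence $\Gamma$ has a proper coloring with $k^t\leq k2^{2\rho}\leq2^{3\rho}$ colors. Any two color classes form a bipartite induced minor of $H$, so $\Gamma$ has at most $2^{6\rho}\beta$ edges. The total is at most $3n2^\rho+2^{6\rho}\beta\leq2^{6\rho}(n+\beta)$.
\end{proof}

The examples rest on the following idea. With clean labels, a clique of the pool can be replaced by at most $k$ representatives. With noisy labels, one vertex can be labeled as belonging with its clique and yet be drawn more strongly to a larger clique. The representatives do not reveal this.

\begin{thm}\label{thm:lower}
Fix $k\geq3$ and $\alpha\geq1$. For all integers $k\leq n\leq q\leq m\leq n^2$ there is a pool $H$ with $\Theta(n)$ vertices and $\Theta(m)$ edges such that
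$$\Qc(H)=\Theta(q)\qquad\text{and}\qquad Q_\alpha(H)=\Omega(\sqrt{mq})\ .$$
The lower bound holds even under the promise $\OPT<\sqrt{m/q}$. The implied constants depend only on $k$ and $\alpha$.
\end{thm}
\begin{proof}
Let $a=\lceil\alpha\rceil$, $L=\lfloor\sqrt{m/q}\rfloor$ and $N=\lceil n/L\rceil$. Then $N\leq q$ and $N^2\geq n^2q/m\geq q$. So there is a connected bipartite graph $\Gamma$ with $N$ vertices on each side and $q'=\max\{q,2N-1\}\leq2q$ edges. Replace each left vertex by a clique of size $L$ and each right vertex by a clique of size $aL$. Replace each edge of $\Gamma$ by all edges between its two cliques. The resulting pool $H$ has $(a+1)LN=\Theta(n)$ vertices and $aL^2q'+O(a^2L^2N)=\Theta(m)$ edges. Let $x$ give color $1$ to the left cliques and color $2$ to the right cliques, and put $G_0=M(x)$.

Suppose the labels are clean. In each clique, compare every vertex with one representative of each cluster found so far in that clique. This takes at most $k$ queries per vertex. Then, for each edge of $\Gamma$, query the at most $k^2$ pairs of representatives. All labels are now determined, so $\Qc(H)=O(q)$. Conversely, giving color $3$ to the two cliques of an edge of $\Gamma$ adds to $G_0$ exactly the edges between them. Lemma~\ref{lem:lb}(b) gives $\Qc(H)=\Omega(q)$.

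For the noisy case, take a left clique $A$, an adjacent right clique $B$ and a vertex $u\in A$. Let $S_{u,B}$ be the set of $aL$ edges from $u$ to $B$. There are $q'L$ such sets, and they are disjoint. Consider the labeling $G_0\cup S_{u,B}$, and modify $x$ by giving color $3$ to $\{u\}\cup B$. This clustering errs only on the $L-1$ edges from $u$ to the rest of $A$. Hence $\OPT\leq L-1$, and an acceptable output has cost less than $aL$. Two of these labelings differ on $2aL$ edges, so no output is acceptable for both. By Lemma~\ref{lem:lb}(b), $Q_\alpha(H)\geq\frac23q'L-1=\Omega(\sqrt{mq})$.
\end{proof}

\section{Two-Round Regret Approximation on an Arbitrary Pool}\label{sec:upper}

We now show that these examples are the worst possible. Fix a pivot $x$. Call the edges of $M(x)$ \emph{inner} edges and the others \emph{cross} edges. Throughout, $L$ and $\ell$ range over the powers of two $1,2,4,\dots$

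An \emph{$L$-block} is a maximal set of vertices that induces an $L$-edge-connected subgraph of $(V,M(x))$. A single vertex counts as $L$-edge-connected. Two intersecting $L$-edge-connected sets have an $L$-edge-connected union, so the $L$-blocks partition $V$. Each block lies within one cluster of $x$. We need two facts.
\begin{enumerate}
\item[(B1)] \emph{Among any $t\geq1$ of the $L$-blocks, at most $L(t-1)$ inner edges join different blocks.} For $t\geq2$, maximality implies that their union has a cut with fewer than $L$ inner edges. This cut splits no block, and we apply induction to its two sides.
\item[(B2)] \emph{There are forests $F_1,\dots,F_L$, each consisting of a spanning tree of every $L$-block, such that no edge lies in more than two of them.} Every $2L$-edge-connected multigraph has $L$ edge-disjoint spanning trees \citep{NW61,T61}. Apply this to each block with its edges doubled.
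\end{enumerate}

The \emph{level} of an inner edge is the largest $L$ for which its ends lie in one $L$-block. The level of a cross edge is the largest $L$ for which the $L$-blocks of its ends are joined by at least $L$ edges. In both cases $L=1$ qualifies. Let $E_L$ be the set of edges of level $L$, and define
$$\Lambda=\max_x\ \max_L\ |E_L|/L\ .$$
The query cost of our algorithm will be governed by $\Lambda$, so we begin by bounding it.

\begin{lem}\label{lem:lambda}
For every pool $H$:
\begin{enumerate}
\item[(a)] $\Lambda\leq2n+20k\sqrt{m\beta(H)}$.
\item[(b)] If $H$ can be oriented so that no out-neighborhood contains an independent set of more than $\kappa$ vertices, then $\Lambda\leq2n+7\kappa kn$.
\item[(c)] If $k\geq4$, then $\Lambda\leq2n+9k^2(1+\log n)^2\,\theta(H)$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $x$ and $L$. In this proof, ``block'' means $2L$-block. Let $J$ be the set of inner edges joining different blocks. It contains all inner edges of level $L$, and $|J|\leq2Ln$ by (B1). It remains to bound the set $X$ of cross edges of level $L$. By the maximality of the level,
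\begin{equation}\label{eq:light}
\text{two blocks joined by an edge of $X$ are joined by fewer than $2L$ edges in all.}
\end{equation}

(a) By (B1), any $t\geq1$ vertices span fewer than $2Lt$ edges of $J$. Repeatedly removing a vertex of least degree therefore orients $J$ with all out-degrees below $4L$. Mark each vertex independently with probability $p=1/(20L)$. \emph{Keep} a marked vertex if none of its out-neighbors is marked. Then no edge of $J$ has both ends kept.

Call $uv\in X$ \emph{lonely} if $u$ and $v$ are kept and no other edge between their blocks has both ends marked. For this it suffices that $u,v$ are marked and the following vertices are not: the out-neighbors of $u$ and $v$, and one end outside $\{u,v\}$ of each other edge between the two blocks. By (\ref{eq:light}) these are fewer than $10L$ vertices, and none of them is $u$ or $v$. So $uv$ is lonely with probability at least $p^2(1-10Lp)=1/(800L^2)$.

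Take two clusters of $x$, and in each take the connected components of the subgraph induced by its kept vertices. These components form a bipartite induced minor. Each lies within one block, since it contains no edge of $J$. Distinct lonely edges join distinct pairs of blocks, hence distinct pairs of components. So there are at most $\binom k2\beta$ lonely edges in all. Taking expectations gives $|X|\leq400k^2L^2\beta$. Since also $|X|\leq m$, we get $|X|\leq20kL\sqrt{m\beta}$.

(b) Fix a vertex $u$ and a cluster of $x$. Let $W$ be the set of out-neighbors $v$ of $u$ in this cluster with $uv\in X$. By (\ref{eq:light}), each block holds fewer than $2L$ vertices of $W$. So $W$ spans at most $L|W|$ edges within blocks, and by (B1) at most $2L|W|$ edges between blocks. By Tur\'an's theorem, $W$ contains an independent set of size at least $|W|/(6L+1)$. Hence $|W|\leq7\kappa L$, and $|X|\leq7\kappa knL$.

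(c) Among any collection of blocks, (B1) shows that more than half have at most $8L$ inner edges to the others. Start with all blocks, remove those with this property as one layer, and repeat. This gives at most $1+\log n$ layers. Group the blocks by cluster and layer.

Take two groups from different clusters. Let $x'$ give them colors $1$ and $2$, and give color $3$ to all other vertices. Suppose blocks $A$ and $B$, one from each group, are joined by an edge of $X$. Giving color $4$ to $A\cup B$ changes $M(x')$ on at most $8L+8L+2L$ edges, including all edges between $A$ and $B$. So at most $18L\theta$ edges of $X$ join the two groups. There are at most $k^2(1+\log n)^2/2$ pairs of groups.
\end{proof}

Next fix a number $K\in[1,2m]$, which will be an upper bound on $\cost(x)$. Put
$$Z=M(x)\sd G,\qquad D(y)=M(x)\sd M(y),\qquad \B=\{y:\ |D(y)|\leq2K\}\ .$$
Since $M(y)\sd G=D(y)\sd Z$, we have
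\begin{equation}\label{eq:regret}
\cost(y)-\cost(x)=|D(y)|-2|Z\cap D(y)|\ .
\end{equation}
One query decides whether an edge is in $Z$. Our goal is to estimate $|Z\cap D(y)|$ for all $y\in\B$ at once, within a small multiple of $K$.

Call an $L$-block \emph{active} for $y$ if at least $L$ edges of $D(y)$ have an end in it. By $L$-edge-connectivity, $y$ is constant on every inactive $L$-block. Let $y_L$ be the restriction of $y$ to the union of its active $L$-blocks. We regard the domain as part of $y_L$.

\begin{lem}\label{lem:count}
Let $L\leq2K$. As $y$ ranges over $\B$, the restriction $y_L$ takes at most $n^{O(K/L)}$ values.
\end{lem}
\begin{proof}
An edge has two ends, so there are at most $4K/L$ active blocks. By (B2), some forest $F_i$ contains at most $4K/L$ edges of $D(y)$. These are exactly the edges of $F_i$ whose ends have different colors under $y$. Record $i$, these edges with the colors of their ends, and one vertex of each active block with its color.

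After the recorded edges are deleted, $y$ is constant on each component of $F_i$. Each component inside an active block contains a vertex whose color was recorded. So the record determines $y_L$. The number of records is at most $L\,(mk^2+1)^{4K/L}(nk+1)^{4K/L}$. This is $n^{O(K/L)}$, because $L\leq4m$ and $K/L\geq1/2$.
\end{proof}

If $y_L$ determined $D(y)\cap E_L$, a uniform sample from each $E_L$ would suffice. It does not: in Section~\ref{sec:srra}, the vertex $u$ has a short description but the set $S$ does not. What $y_L$ does determine is a small region in which the missing information lies. In that example, the region is the set of edges at $u$. The next lemma shows that this happens in every pool.

\begin{lem}\label{lem:structure}
For all $\ell\leq L\leq2K$ there are families $\RR_{L,\ell}$ and $\DD_{L,\ell}$ of subsets of $E_L$, independent of the labeling, with the following properties.
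\begin{enumerate}
\item[(a)] For every $y\in\B$, the set $D(y)$ is a disjoint union of sets $D_{L,\ell}(y)\in\DD_{L,\ell}$, one for each pair $(L,\ell)$.
\item[(b)] Every member of $\DD_{L,\ell}$ is contained in a member of $\RR_{L,\ell}$. Every member of $\RR_{L,\ell}$ has at most $(\Lambda+2kn)\ell$ edges.
\item[(c)] $|\RR_{L,\ell}|\leq n^{O(K/L)}$ and $|\DD_{L,\ell}|\leq n^{O(K/\ell)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $y\in\B$ and $L$. Let $T$ be the domain of $y_L$, and let $T_c$ be the set of vertices of $T$ with color $c$ under $y$.

We first check that every edge $e\in D(y)\cap E_L$ has an end in $T$. If $e$ is inner, then $y$ is not constant on the $L$-block containing it, so this block is active. Suppose $e$ is a cross edge and both its $L$-blocks are inactive. Then $y$ is constant on each, and the two colors agree because $e\in D(y)$. So all edges between the two blocks are in $D(y)$. There are at least $L$ of them, which makes the blocks active, a contradiction. In particular, $D(y)\cap E_L$ is empty for $L>2K$.

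Now give a \emph{rank} to each edge of $E_L$ that has an end in $T$. If both ends are in $T$, the rank is $L$. Otherwise the edge is a cross edge $uv$ with $u\in T_c$ for some $c$ and $v\notin T$. Its rank is then the largest $\ell\leq L$ such that at least $\ell$ cross edges join $T_c$ to the $\ell$-block of $v$. The value $\ell=1$ qualifies. Let $R_{L,\ell}(y)$ be the set of edges of rank $\ell$, and put $D_{L,\ell}(y)=D(y)\cap R_{L,\ell}(y)$. The families $\RR_{L,\ell}$ and $\DD_{L,\ell}$ consist of these sets for $y\in\B$. This gives (a) and the first part of (b).

If $\ell=L$, then $|R_{L,\ell}(y)|\leq|E_L|\leq\Lambda\ell$. If an edge from $T_c$ to $v\notin T$ has rank $\ell<L$, then fewer than $2\ell$ cross edges join $T_c$ to the $2\ell$-block of $v$. So fewer than $2\ell$ of them join $T_c$ to $v$ itself. Summing over $c$ and $v$ gives $|R_{L,\ell}(y)|\leq2kn\ell$, which completes (b).

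The set $R_{L,\ell}(y)$ is determined by $y_L$. We claim that $D_{L,\ell}(y)$ is determined by the pair $(y_L,y_\ell)$. Consider an edge $uv$ of rank $\ell$ with $u\in T_c$. If $v$ is in the domain of $y_L$ or of $y_\ell$, then both colors are known. Otherwise $uv$ is a cross edge and the $\ell$-block of $v$ is inactive, so $y$ is constant on that block. If its color were $c$, the cross edges from $T_c$ to it would all be in $D(y)$. There are at least $\ell$ of them, so the block would be active. Hence $y(v)\neq c$ and $uv\notin D(y)$. This proves the claim, and (c) follows from Lemma~\ref{lem:count}.
\end{proof}

All of our sampling is done through the following standard estimate. Here $c_0$ is a sufficiently large absolute constant.

\begin{lem}\label{lem:sample}
Let $U\subseteq E$, let $\FF$ be a family of at most $e^h$ subsets of $U$, and let $0<\eta<1$ and $K'>0$. Suppose $|Z\cap U|\leq K'$. Then
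$$O\Big(1+\frac{|U|\,(h+\log n)}{\eta^2K'}\Big)$$
queries estimate $|Z\cap F|$ within $\eta K'$ for all $F\in\FF$, with probability at least $1-n^{-c_0}$.
\end{lem}
\begin{proof}
We may assume $U\neq\emptyset$. Query $N$ independent uniform edges of $U$, and give weight $|U|/N$ to each one that falls in $Z\cap F$. The total weight has mean $|Z\cap F|$ and variance at most $|U|K'/N$. By Bernstein's inequality, it deviates from its mean by more than $\eta K'$ with probability at most $2\exp(-\eta^2K'N/(3|U|))$. Take a union bound over $\FF$.
\end{proof}

The improvement step is shown in Figure~\ref{fig:step}. The first round searches the large set $E_L$, but needs to be accurate only for sets built from the small family $\RR_{L,\ell}$. The second round must be accurate for the large family $\DD_{L,\ell}$, but searches only a small set $U$.

\begin{figure}[ht]
\fbox{\parbox{0.96\linewidth}{
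Let $P=O(\log^2n)$ be the number of pairs $\ell\leq L\leq2K$, and let $\eta=\eps/(16P)$. For each pair:
\begin{enumerate}
\item Sample from $E_L$ to estimate $|Z\cap F|$ within $\eta K$, for all $F=R\setminus(R_1\cup\dots\cup R_j)$ with $0\leq j\leq1/\eta$ and $R,R_1,\dots,R_j\in\RR_{L,\ell}$.
\item Start with $U=\emptyset$. While the estimate of $|Z\cap(R\setminus U)|$ exceeds $2\eta K$ for some $R\in\RR_{L,\ell}$, replace $U$ by $U\cup R$. Stop after at most $\lfloor1/\eta\rfloor$ replacements.
\item Sample afresh from $U$ to estimate $|Z\cap D\cap U|$ within $\eta K$, for all $D\in\DD_{L,\ell}$. Call the estimate $z_{L,\ell}(D)$.
\end{enumerate}
Return a $y\in\B$ minimizing $\hat\Delta(y)=|D(y)|-2\sum_{L,\ell}z_{L,\ell}(D_{L,\ell}(y))$.
}}
\caption{The improvement step for pivot $x$, bound $K$ and accuracy $\eps\in(0,1)$.}\label{fig:step}
\end{figure}

\begin{lem}\label{lem:step}
The improvement step always makes $O((\Lambda+kn)\,\eps^{-3}\log^9n)$ queries. If $\cost(x)\leq K$, then with probability at least $1-2Pn^{-c_0}$ it returns a clustering of cost at most $\OPT+\eps K$.
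\end{lem}
\begin{proof}
Fix $(L,\ell)$. We use the sample sizes of Lemma~\ref{lem:sample} with $K'=K$. By Lemma~\ref{lem:structure}, item 1 samples from at most $\Lambda L$ edges, with $h=O(K\log n/(\eta L))$. Item 3 samples from at most $(\Lambda+2kn)\ell/\eta$ edges, with $h=O(K\log n/\ell)$. Both bounds on $h$ absorb the additive $\log n$, since $\ell\leq L\leq2K$. So each item takes $O((\Lambda+kn)\eta^{-3}\log n)$ queries. Summing over the $P$ pairs gives the stated bound.

Now suppose that $|Z|=\cost(x)\leq K$ and that all $2P$ samples are accurate. We claim that after item 2,
\begin{equation}\label{eq:cover}
|Z\cap(R\setminus U)|\leq3\eta K\qquad\text{for all }R\in\RR_{L,\ell}\ .
\end{equation}
This is clear if no estimate exceeds $2\eta K$. Otherwise there were $\lfloor1/\eta\rfloor$ replacements. Each added more than $\eta K$ elements of $Z$ to $U$, so $|Z\setminus U|\leq\eta K$, and (\ref{eq:cover}) holds again.

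Every $D\in\DD_{L,\ell}$ lies in some $R\in\RR_{L,\ell}$. So $z_{L,\ell}(D)$ is within $4\eta K$ of $|Z\cap D|$. By Lemma~\ref{lem:structure}(a) and (\ref{eq:regret}),
$$\big|\hat\Delta(y)-(\cost(y)-\cost(x))\big|\leq8P\eta K=\eps K/2\qquad\text{for all }y\in\B\ .$$
An optimal clustering is at distance at most $\cost(x)+\OPT\leq2K$ from $x$, so it lies in $\B$. Hence the minimizer of $\hat\Delta$ has cost at most $\OPT+\eps K$.
\end{proof}

Iterating the step gives the upper bound.

\begin{thm}\label{thm:upper}
For every pool $H$, every $k\geq2$ and every $0<\eps<1$,
$$Q_{1+\eps}(H)=O\big((\Lambda+kn)\,\eps^{-3}\log^{10}n\big)=O\Big(k\,\eps^{-3}\big(n+\sqrt{m\beta(H)}\big)\log^{10}n\Big)\ .$$
For $k\geq4$ it follows that
$$Q_{1+\eps}(H)=\tilde O\Big(k\,\eps^{-3}\sqrt{m\,\Qc(H)}\Big)\qquad\text{and}\qquad Q_{1+\eps}(H)=\tilde O\big(\eps^{-3}(kn+k^2\theta(H))\big)\ .$$
Under the hypothesis of Lemma~\ref{lem:lambda}(b), $Q_{1+\eps}(H)=\tilde O(\kappa kn/\eps^3)$.
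\end{thm}
\begin{proof}
It suffices to achieve ratio $1+O(\eps)$ for $\eps\leq1/4$. Let $\tau=\lceil\log m\rceil$ and $K_t=2^{\tau-t}$. Start from any clustering $x_0$. For $t=0,\dots,\tau$, let $x_{t+1}$ be the result of the improvement step with pivot $x_t$ and bound $K_t$. The argument below relies on $O(\log^3n)$ applications of Lemma~\ref{lem:sample}. For large $c_0$ they all succeed with probability at least $2/3$, and we assume that they do.

Let $t$ be the first index with $\OPT>K_t/4$, or $t=\tau$ if there is none. We have $\cost(x_0)\leq m\leq K_0$. If $i<t$ and $\cost(x_i)\leq K_i$, then Lemma~\ref{lem:step} gives $\cost(x_{i+1})\leq K_i/4+\eps K_i\leq K_{i+1}$. Hence $\cost(x_t)\leq K_t$, and so $\cost(x_{t+1})\leq\OPT+\eps K_t$. If $\OPT>K_t/4$, this is at most $(1+4\eps)\OPT$. Otherwise $K_t=1$, and $\cost(x_{t+1})=\OPT$ because costs are integers.

We do not know $t$, so we compare the candidates. For all $i,j$, compute an estimate $g_{ij}$ of $\cost(x_i)-\cost(x_j)$ with error at most $\eps\,d(x_i,x_j)$. If the distance is zero, take $g_{ij}=0$. Otherwise use (\ref{eq:regret}) and Lemma~\ref{lem:sample} with pivot $x_j$, $U=M(x_i)\sd M(x_j)$, $\FF=\{U\}$, $K'=|U|$ and $\eta=\eps/2$. This takes $O(\eps^{-2}\log^3n)$ queries in all.

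Output any $x_i$ such that $g_{ij}\leq\eps\,d(x_i,x_j)$ for all $j$. A cheapest candidate $x_b$ passes this test, so such an $i$ exists. The output satisfies
$$\cost(x_i)-\cost(x_b)\leq2\eps\,d(x_i,x_b)\leq2\eps\,(\cost(x_i)+\cost(x_b))\ .$$
Hence $\cost(x_i)\leq\frac{1+2\eps}{1-2\eps}(1+4\eps)\OPT=(1+O(\eps))\OPT$.

There are $O(\log n)$ improvement steps, which gives the bound in terms of $\Lambda$. The bounds in terms of $\beta$, $\kappa$ and $\theta$ follow from Lemma~\ref{lem:lambda}. Finally, $n+\sqrt{m\beta}=O(\sqrt{m\Qc})$ for $k\geq4$, because $n\leq2m$ and $n+\beta\leq5\Qc$ by Theorem~\ref{thm:clean}.
\end{proof}

A chordal pool, such as $H_s$, has $\kappa=1$: orient it along a perfect elimination ordering. The pool of all pairs within a given distance, for points in $\mathbb R^p$, has $\kappa\leq3^p$ under any orientation, by comparing volumes. So for fixed $k$, $\eps$ and $p$, all these pools can be clustered with $\tilde O(n)$ queries.

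\section{Conclusions and Future Work}

The nearly free tolerance of noise found by Ailon and Begleiter depends on the pool. It extends to chordal and low dimensional geometric pools, although the SRRA method does not extend even to the former. In general it fails. For fixed $k\geq4$ and $\eps$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the worst noisy query complexity among pools with $\Theta(m)$ pairs and clean complexity $\Theta(q)$ is $\sqrt{mq}$, up to logarithmic factors.

This bound is tight in the worst case, but not for each individual pool. It would be interesting to find a graph parameter that determines the noisy complexity of every pool, as $\beta$ does for clean labels. We also do not know whether the factor $2^{6\rho}$ in Theorem~\ref{thm:clean} can be made polylogarithmic, or whether $\tilde O(\sqrt{m\Qc})$ queries suffice for $k=3$.

\end{document}
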